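# Two-Sided Bounds on the Best Transient in Fault-Tolerant Tracking and Their Application to Force-Limited Manipulators with Unknown Control Directions and a Common Load

Claude

*Autonomous unpublished manuscript*

**Abstract**—A controller that does not know its control directions must find them while the tracking error grows. This paper asks how large that error must become. We consider error dynamics of any order $m$ without internal dynamics, with bounded inputs, finitely many constant unknown modes, worst-case time-varying faults in convex sets, and bounded sensor noise. The best ratio of peak error to noise, over all causal controllers, is bounded above and below by the $m$th power of a static minimax index, evaluated a margin above and below the disturbance level. The remaining factors are polynomial in the inverse relative margin and in the logarithm of the number of modes. We then compute the index for $N$ force-limited manipulators that move one object and measure only its tracking error. When the disturbance bound is at least three times the force limit of one manipulator, and lies at least that far below the team's guaranteed capacity, the best ratio is determined up to a factor polynomial in $N$. With identical unknown signs it is polynomial. With nonidentical signs and time-varying effectiveness it is exponential in the disturbance bound, up to that factor. A coin-tossing controller that knows no fault bounds attains the optimal exponent.

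## I. Introduction

Actuator faults make the control coefficients of a multi-agent system uncertain, and installation errors may reverse their signs. Following Nussbaum [2], convergence has been established for identical unknown signs [3], partially known signs [4], and time-varying magnitudes [5]. Feng and Hu [1] address nonidentical unknown signs together with time-varying faults, and apply their design to networked manipulators. Two questions remain. First, a convergence theorem does not say whether a large transient is a defect of the design or is unavoidable. Second, the estimator in [1] separates the agents because each has its own measured state. That separation is lost when the manipulators hold one object, as in [6], [7].

Several lines of work bear on the first question. Switching controllers [8], [9] search a list of candidates, with a transient that depends on the length of the search. Consistent model chasing [10] gives upper bounds on the number of mistakes and on the state for general nonlinear plants. In minimax adaptive control, Rantzer [11] bounds the $\ell_2$ gain for a finite set of linear systems, and Ho [12] finds the exact optimal peak for a scalar discrete-time plant with an unknown pole. Chen and Hazan [13] show that controlling an unknown linear system can have a cost exponential in its state dimension. We know of no earlier two-sided estimate of the best transient for a general family of input-constrained continuous-time plants.

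The contributions are as follows.

**(a)** For the class described in the abstract, we reduce the best achievable peak error to a static index (Theorem 2). The lower bound covers all causal controllers, including randomized ones. A sampled-data controller achieves the upper bound, and its ultimate error bound does not depend on the index.

**(b)** Consider $N$ manipulators with unit force limits, effectiveness in $[\rho,1]$, and a common load with disturbance bound $D\in[3,\rho N-3]$. If only the load error is measured, we find the logarithm of the best peak-to-noise ratio up to $O(\ln N)$ (Theorem 3).

- With identical unknown signs, the ratio is polynomial in $N$.
- With nonidentical signs and constant effectiveness, it remains polynomial for $D=O(\sqrt{N\ln N})$.
- With nonidentical signs and time-varying effectiveness, it is at least $\exp(m\lambda_\rho D)/\mathrm{poly}(N)$, where $\lambda_\rho>0$ for $\rho<1$.

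Thus the two difficulties emphasized in [1] have an exponential price when the load is shared. In contrast to [13], the state dimension is fixed.

**(c)** The optimal exponent is attained by agents that share the measurement and toss private coins after each failed step. An exponential lower bound also holds with exact measurements if the inputs are sampled or rate limited (Theorem 4).

Several ideas are borrowed. The index and the elimination argument are control analogues of parameters from exact learning with queries [14], [15]. Counting mistakes to bound a transient appears in [10], and the Lyapunov function is Korobov's [16]. The $\sqrt N$ threshold for noisy sums is familiar from Dinur and Nissim [17]. The random list of sign patterns follows the usual construction of covering codes [18].

Section II states the problem, and Section III proves the general bounds. Section IV treats the manipulators, Section V evaluates the exponents, and Section VI concludes.

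## II. Preliminaries and Problem Formulation

### A. Notation

The Euclidean norm is $\|\cdot\|$, and $\mathbb B$ is the closed unit ball of $\mathbb R^n$. The letters $c,C,C_0,C_1,\dots$ denote positive constants that depend only on $m$. The values of $c$ and $C$ may change between lines. The binary entropy in nats is $H$, and $\mathcal I(a)=\ln2-H(a)$.

For an error $e(t)\in\mathbb R^n$, write $\xi=\mathrm{col}(\xi_1,\dots,\xi_m)$ with $\xi_j=e^{(j-1)}$. Then $\dot\xi=A\xi+Be^{(m)}$, where $(A,B)$ is a chain of integrators. For $r>0$, the dilation $\Delta_r=\mathrm{diag}\{r^m,\dots,r\}\otimes I_n$ satisfies

$$\Delta_r^{-1}A\Delta_r=A/r,\qquad \Delta_r^{-1}B=B/r. \tag{1}$$

### B. Problem Formulation

The tracking error $e$ and its measurement $z$ obey

$$e^{(m)}(t)\in F_b(u(t))+D\mathbb B\quad\text{a.e.},\qquad \|z(t)-e(t)\|\le\nu . \tag{2}$$

Here $u(t)\in\mathcal U$ collects all inputs. The constant unknown *mode* $b\in\Theta$ describes, for example, the control directions. The set $F_b(u)$ contains the effects that $u$ can have under time-varying faults. The ball $D\mathbb B$ accounts for float faults, friction and the leader's input. The noise level $\nu$ is positive, except in Theorem 4.

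**Assumption 1.** The set $\Theta$ is finite, and $\mathcal U$ is a compact subset of a Euclidean space. Each $F_b$ has nonempty compact convex values and is continuous in the Hausdorff distance. A constant $L$ satisfies $F_b(u)+D\mathbb B\subset L\mathbb B$ for all $b$ and $u$.

In particular, $L\ge D$. A *controller* assigns a measurable input $u$ to each continuous $z$, so that $u|_{[0,t]}$ depends only on $z|_{[0,t]}$. A *randomized controller* also depends on a random seed and is jointly measurable.

A *run* is a triple $(e,z,u)$ on a time interval starting at zero such that $\xi$ is absolutely continuous, (2) holds, and $u$ is the controller's response to $z$. It starts *from rest* if $\xi(0)=0$.

**Problem 1.** Determine the best peak-to-noise ratio

$$\Gamma=\inf_{\text{controllers}}\ \sup\ \|e(t)\|/\nu ,$$

where the supremum is over all modes, all runs from rest, and all times.

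Our answer uses the index $\kappa(D)=1/q(D)\in[1,\infty]$, where

$$q(D)=\inf_{\pi,w}\ \sup_{u\in\mathcal U}\ \inf_{v:\,w^Tv\le0}\ \pi\{b:\mathrm{dist}(v,F_b(u))>D\}. \tag{3}$$

Here $\pi$ ranges over probability distributions on $\Theta$, and $w$ over unit vectors.

**Remark 1.** Suppose the controller wants a response in direction $w$. Then $q(D)$ is the fraction of modes that its best input is sure to rule out if the response $v$ makes no progress in that direction.

The index is nondecreasing in $D$. If it is finite, then $\kappa(D)\le|\Theta|$. Indeed, applying (3) to point masses gives each mode an input that forces progress, and one may use the input for the most likely mode. An agent with its own output and one unknown sign, as in [1], therefore has index at most two whenever the index is finite.

The following lemmas will be used.

**Lemma 1** (after [16]). There is a continuous function $V$, smooth and positive away from $\xi=0$, with $V(\Delta_r\xi)=rV(\xi)$ and $\|\xi_1\|\le CV(\xi)^m$. The functions $\alpha=\nabla V^TA\xi$ and $\beta=B^T\nabla V$ are invariant under $\Delta_r$, bounded by $C$, and satisfy

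$$\alpha(\xi)-\tfrac14\|\beta(\xi)\|\le-c,\qquad \xi\ne0. \tag{4}$$

They are $C$-Lipschitz on each ball of radius $c$ centered on $\{V=1\}$.

*Proof.* Put $E(s)=\exp(-As)BB^T\exp(-A^Ts)$ and $W=\int_0^\infty\exp(-s)E(s)\,ds>0$. Integration by parts gives $AW+WA^T=BB^T-W$. A change of variable gives

$$\Delta_rW\Delta_r=r\int_0^\infty\exp(-s/r)E(s)\,ds,$$

and this matrix has a positive definite derivative in $r$. Hence, for $\xi\neq0$, the function $r\mapsto\|W^{-1/2}\Delta_r^{-1}\xi\|$ decreases from $\infty$ to $0$ with negative derivative. Define $V(\xi)$ as the value of $r$ at which it equals $a_0=1/(2\|W^{-1/2}B\|)$, and set $V(0)=0$.

Homogeneity is immediate, and the implicit function theorem gives smoothness. Invariance of $\alpha$ and $\beta$ follows from (1).

On the ellipsoid $\{V=1\}$, the gradient $\nabla V$ is a positive continuous multiple of $\eta=W^{-1}\xi$. There $\|B^T\eta\|\le1/2$, so

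$$\eta^TA\xi=\tfrac12\big(\|B^T\eta\|^2-a_0^2\big)\le\tfrac14\|B^T\eta\|-\tfrac12a_0^2 .$$

Compactness and homogeneity give (4) and the other bounds.

Finally, $V$ depends only on the inner products of the blocks $\xi_j$. Each bound involves at most three states, whose blocks span at most $3m$ dimensions. The constants are therefore independent of $n$. ∎

**Lemma 2** ([19], [20]). For integers $s\ge1$ and $0\le j\le s$,

$$2^{-s}\binom sj\ge\frac{\exp(-s\,\mathcal I(j/s))}{s+1}.$$

The unit sphere of $\mathbb R^n$ has a $\delta$-net with at most $(1+2/\delta)^n$ points.

## III. Main Result

We first build a loop whose error is bounded in terms of its number of failed steps. We then bound that number by the index and show that no controller can do much better.

### A. Sampled Estimator and Tracking Loop

In this subsection, assume $L\ge1$.

***Estimator:*** Let $h_0=(\nu/L)^{1/m}$. At time $t\ge(m-1)h_0$, interpolate $z$ at $t,t-h_0,\dots,t-(m-1)h_0$ by a polynomial of degree less than $m$. Let $\hat\xi(t)$ consist of its value and first $m-1$ derivatives at $t$.

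Since $\|e^{(m)}\|\le L$, the data differ by at most $CLh_0^m$ from the Taylor polynomial of $e$ of degree $m-1$ at $t$. Interpolation reproduces that polynomial. Rescaling the nodes therefore gives

$$\|\hat\xi_j(t)-\xi_j(t)\|\le CLh_0^{m-j+1},\qquad j=1,\dots,m. \tag{5}$$

***Tracking Loop:*** Put $h=C_1Lh_0$ and $t_k=kh$, with $C_1\ge m$. Apply any fixed input on $[0,h)$. Step $k\ge1$ proceeds as follows.

1. Set $w_k=-\beta(\hat\xi(t_k))/\|\beta(\hat\xi(t_k))\|$. Use a fixed unit vector if this is undefined.
2. Hold an input $u_k$ on $[t_k,t_{k+1})$. The rule choosing $u_k$ is called the *selector*.
3. Compute $\hat v_k=(\hat\xi_m(t_{k+1})-\hat\xi_m(t_k))/h$. The step *fails* if $w_k^T\hat v_k\le1/2$, and *succeeds* otherwise.

Let $\bar v_k$ be the mean of $e^{(m)}$ over step $k$. By (5), we can fix $C_1$ so that

$$\|\hat v_k-\bar v_k\|\le1/4. \tag{6}$$

**Theorem 1.** Consider any run of this loop with $\|e^{(m)}\|\le L$, $\|z-e\|\le\nu$, and at most $K$ failed steps. Then

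$$V(\xi(t))\le V(\xi(0))+C(K+1)L^3h_0 . \tag{7}$$

In particular, a run from rest satisfies $\|e(t)\|\le CL^{3m}(K+1)^m\nu$. A run on $[0,\infty)$ from any initial state satisfies $\limsup_{t\to\infty}\|e(t)\|\le CL^{3m}\nu$.

*Proof.* **Step (i): an arbitrary step.** Wherever $\xi\ne0$, we have $\dot V=\alpha+\beta^Te^{(m)}$. Hence $V(\xi(t))$ is $CL$-Lipschitz in time. It changes by at most $\ell=CLh$ during one step.

**Step (ii): a successful step.** Suppose step $k$ succeeds and

$$r:=V(\xi(t_k))\ge r_0:=C_2L^2h,$$

where $C_2\ge1$ will be chosen large. By (1), the scaled state $\zeta=\Delta_r^{-1}\xi$ satisfies $\dot\zeta=(A\zeta+Be^{(m)})/r$. Also $V(\zeta(t_k))=1$. Gronwall's inequality and (5) give, throughout the step,

$$\|\zeta(t)-\zeta(t_k)\|+\|\Delta_r^{-1}\hat\xi(t_k)-\zeta(t_k)\|\le CLh/r .$$

For large $C_2$, the Lipschitz bound of Lemma 1 applies. Thus $\alpha(\xi(t))$ and $\beta(\xi(t))$ are within $CLh/r$ of their values $\hat\alpha$ and $\hat\beta$ at $\hat\xi(t_k)$.

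Success and (6) imply $w_k^T\bar v_k\ge1/4$, so $\hat\beta^T\bar v_k\le-\|\hat\beta\|/4$. Using (4) and taking $C_2$ large, we obtain

$$V(\xi(t_{k+1}))-r\le h\big(\hat\alpha+\hat\beta^T\bar v_k+CL^2h/r\big)\le-ch/2 .$$

**Step (iii): summation.** Every successful step now satisfies

$$V(\xi(t_{k+1}))\le\max\{V(\xi(t_k))-ch/2,\ r_0+\ell\}. \tag{8}$$

The initial interval and each failed step add at most $\ell$. Hence $V(\xi(t))\le V(\xi(0))+r_0+(K+3)\ell$, which proves (7).

After the last failure, (8) gives $\limsup V\le r_0+2\ell\le CL^3h_0$. The error bounds follow from $\|e\|\le CV^m$ and $h_0^m\le\nu$. ∎

### B. The Best Achievable Transient

***Elimination Selector:*** Maintain a set $S$ of modes, initially $\Theta$. In (3), take the level $D+1$, the uniform distribution on $S$, and $w=w_k$. Choose $u_k$ to attain the supremum. It is attained because the probability takes finitely many values. If the step fails, delete from $S$ every mode $b$ with

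$$\mathrm{dist}\big(\hat v_k-w_k/2,\ F_b(u_k)\big)>D+1. \tag{9}$$

**Theorem 2.** Let Assumption 1 hold, and let $0<\varepsilon\le D$. Then

$$c\Big(\frac{\varepsilon}{L}\Big)^{m}\kappa(D-\varepsilon)^m\ \le\ \Gamma\ \le\ C\Big(\frac L\varepsilon\Big)^{3m}(1+\ln|\Theta|)^m\,\kappa(D+\varepsilon)^m . \tag{10}$$

If $\kappa(D+\varepsilon)<\infty$, a sampled-data controller achieves the upper bound. It also ensures $\limsup_{t\to\infty}\|e(t)\|\le C(L/\varepsilon)^{3m}\nu$ from every initial state.

For every randomized controller, there is a mode in which, with probability at least $1/2$, the supremum of $\|e\|/\nu$ over runs from rest is at least the left side of (10).

*Proof.* Step (i) gives the upper bound. The other steps give the lower bound by constructing a diverging measurement that some mode can follow to within the noise level.

**Step (i): the upper bound.** Divide $e,z,\nu,F_b,D,L$ by $\varepsilon$, so that $\varepsilon=1$ and $L\ge1$. Use the elimination selector.

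For the true mode, convexity gives $\bar v_k\in F_b(u_k)+D\mathbb B$. By (6), its distance in (9) is at most $D+3/4$. Thus it is never deleted.

On a failed step, $w_k^T(\hat v_k-w_k/2)\le0$. By the choice of $u_k$, at least a fraction $q(D+1)$ of $S$ is deleted. After $K$ failures,

$$1\le(1-q(D+1))^K|\Theta| .$$

Hence $K\le\kappa(D+1)\ln|\Theta|$, and Theorem 1 gives both upper estimates.

**Step (ii): a preliminary lower bound.** Return to the original units and fix a controller. Let $u$ be its response to $z\equiv0$. For any mode, let $f(t)$ be the point of $F_b(u(t))$ of least norm.

For a unit vector $w$, the solutions from rest of $e^{(m)}=f\pm Dw$ differ by $2Dwt^m/m!$. One of them therefore reaches norm $\nu$. Until it first does so, it is a run with $z\equiv0$. Thus the peak is at least $\nu$ for every mode and seed.

Since $\varepsilon\le L$, this settles the case $q(D-\varepsilon)\ge1/2$.

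**Step (iii): an uninformative response.** Fix $\bar q$ with $q(D-\varepsilon)<\bar q<1$. By (3), there are $\pi$ and $w$ such that every $u$ admits a $v$ with $w^Tv\le0$ and

$$\pi\{b:\mathrm{dist}(v,F_b(u))>D-\varepsilon\}<\bar q .$$

Some mode lies outside this event, so $\|v\|\le L$.

Partition $\mathcal U$ into finitely many Borel sets on which every $F_b$ varies by at most $\varepsilon/4$. On each set, use the $v$ belonging to one of its points. This gives a Borel function $v(u)$ with

$$w^Tv(u)\le0,\qquad\|v(u)\|\le L,\qquad \pi\{b:\mathrm{dist}(v(u),F_b(u))>D-\tfrac34\varepsilon\}\le\bar q. \tag{11}$$

**Step (iv): the measurement.** Let $T>0$ be fixed below, and put $\varsigma=\nu/(4LT^{m-1})$. Connect the controller to

$$\tilde e^{(m)}(t)=v(u(t))-\tfrac14\varepsilon w,\qquad z(t)=\tilde e(t-\varsigma), \tag{12}$$

where $\tilde e$ starts from rest and vanishes for $t\le0$.

The delay determines $z$, $u$ and $\tilde e$ successively on intervals of length $\varsigma$. None of these signals depends on $b$. Since $\|\tilde e^{(m)}\|\le2L$, we have $\|z-\tilde e\|\le\nu/2$ on $[0,T]$. By (11),

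$$w^T\tilde e(T)\le-\frac{\varepsilon T^m}{4\,m!}. \tag{13}$$

**Step (v): a run producing this measurement.** Let $r_b(t)$ be the shortest vector for which

$$v(u(t))+r_b(t)\in F_b(u(t))+(D-\tfrac34\varepsilon)\mathbb B .$$

Then $\|r_b\|\le2L$, and (11) gives

$$\sum_b\pi_b\int_0^T\|r_b(t)\|\,dt\le2L\bar qT .$$

Average over the seed, if there is one, and select a mode whose expected integral is at most $2L\bar qT$. By Markov's inequality,

$$\int_0^T\|r_b(t)\|\,dt\le4L\bar qT \tag{14}$$

holds with probability at least $1/2$. For a deterministic controller it holds surely.

We now use the spare disturbance to hide $r_b$. Fix a smooth $\vartheta:[0,\infty)\to[0,1]$ equal to one on $[0,1/2]$ and zero on $[1,\infty)$. For $\tau>0$, put

$$Q(t)=\vartheta(t/\tau)\frac{t^{m-1}}{(m-1)!},\qquad \delta(t)=\int_0^tQ(t-s)r_b(s)\,ds .$$

On $t>0$, we have $|Q|\le\tau^{m-1}$ and $|Q^{(m)}|\le C_0/\tau$. The function $\delta$ starts from rest and satisfies

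$$\delta^{(m)}(t)=r_b(t)+\int_0^tQ^{(m)}(t-s)r_b(s)\,ds .$$

Choose

$$\tau=(C_0\nu/\varepsilon)^{1/m},\qquad T=\frac{\varepsilon\tau}{8C_0L\bar q}.$$

Then (14) gives $\|\delta\|\le\nu/2$ and $\|\delta^{(m)}-r_b\|\le\varepsilon/2$.

Set $e=\tilde e+\delta$. We obtain $\|z-e\|\le\nu$ and

$$e^{(m)}=(v(u)+r_b)-\tfrac14\varepsilon w+(\delta^{(m)}-r_b)\in F_b(u)+D\mathbb B .$$

Thus $(e,z,u)$ is a run from rest. By (13),

$$\|e(T)\|/\nu\ge X-\tfrac12,\qquad X=\frac{C_0}{4\,m!}\Big(\frac{\varepsilon}{8C_0L\bar q}\Big)^m .$$

Together with Step (ii), this shows that the peak ratio is at least $X/2$.

If $0<q(D-\varepsilon)<1/2$, take $\bar q=2q(D-\varepsilon)$. If $q(D-\varepsilon)=0$, let $\bar q\to0$ along a sequence on which the selected mode is constant. ∎

**Remark 2.** The faults in Steps (iii)–(v) use only present and past inputs. For a deterministic controller, they can be written in advance as functions of time.

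The theorem also bounds an infinite family of modes if a finite subfamily approximates every $F_b$ within $\varepsilon$, uniformly in $u$. The optimal ratio of the full family then lies between those of the subfamily at levels $D$ and $D+\varepsilon$.

The next result covers state-dependent dynamics when the noise is small.

**Corollary 1.** Let Assumption 1 hold, with $0<2\varepsilon\le D$ and $\kappa(D+2\varepsilon)<\infty$. Replace the inclusion in (2) by $e^{(m)}\in\mathcal A_b(t,\xi,u)$. Suppose that, on a fixed neighborhood of $\xi=0$, these sets are compact, convex, and within Hausdorff distance $\varepsilon$ of $F_b(u)+D\mathbb B$. Then, for all sufficiently small $\nu$, (10) holds with $\kappa(D\pm2\varepsilon)$ in place of $\kappa(D\pm\varepsilon)$.

*Proof.* Comparing support functions gives, on that neighborhood,

$$F_b(u)+(D-\varepsilon)\mathbb B\subset\mathcal A_b(t,\xi,u)\subset F_b(u)+(D+\varepsilon)\mathbb B .$$

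Use the controller for level $D+\varepsilon$, with $2L$ in place of $L$. By (7), no run from rest leaves the neighborhood when $\nu$ is small.

The lower-bound runs for level $D-\varepsilon$ have duration $O(\nu^{1/m})$ and satisfy $\|e^{(m)}\|\le L$. They also stay in the neighborhood, so they are runs of the state-dependent plant. ∎

## IV. Application to Task-Space Cooperative Tracking

### A. Manipulators with a Common Load

Suppose $N$ manipulators hold one object. Manipulator $i$ commands a task-space force $u_i\in\mathbb R^n$. As in [1], its command is multiplied by an unknown sign and an unknown effectiveness. We use the normalized model

$$e^{(m)}=\sum_{i=1}^Nb_i\phi_i(t)u_i+d(t), \tag{15}$$

$$\|u_i\|\le1,\qquad b_i\in\{-1,1\},\qquad 0<\rho\le\phi_i(t)\le1,\qquad\|d(t)\|\le D,$$

with measurable $\phi_i$ and $d$. An inertial load has $m=2$, and an overdamped load has $m=1$. Only the load error is measured. In particular, there are no contact-force sensors.

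By measurable selection, (15) is equivalent to (2) with

$$F_b(u)=\Big\{\sum_ib_i\phi_iu_i:\ \phi\in[\rho,1]^N\Big\}.$$

For $D<\rho N$, we take $L=2N$.

**Problem 2.** Determine the optimal ratio in three cases: $\Gamma_{\rm tv}$ for (15), $\Gamma_{\rm con}$ when the $\phi_i$ are unknown constants, and $\Gamma_{\rm id}$ when all signs are known to be equal.

Define

$$\Lambda(\lambda)=\ln\frac{\exp(\rho\lambda)+\exp(-\lambda)}2,\qquad R(D)=\max_{\lambda\ge0}\big\{\lambda D-N\max(\Lambda(\lambda),0)\big\}.$$

Let $\lambda_\rho$ be the largest zero of $\Lambda$, and put $\mu_\rho=\Lambda'(\lambda_\rho)$. Both are positive for $\rho<1$ and vanish for $\rho=1$. In ruin theory, $\lambda_\rho$ is known as the Lundberg exponent.

With $a=\exp(\rho\lambda)/(\exp(\rho\lambda)+\exp(-\lambda))$, direct calculation gives

$$\Lambda'(\lambda)=(1+\rho)a-1,\qquad\lambda\Lambda'(\lambda)-\Lambda(\lambda)=\mathcal I(a). \tag{16}$$

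Since $\Lambda$ is convex and nonpositive on $[0,\lambda_\rho]$,

$$R(D)=\begin{cases}\lambda_\rho D,&0\le D\le\mu_\rho N,\\[4pt] N\,\mathcal I\Big(\dfrac{1+D/N}{1+\rho}\Big),&\mu_\rho N\le D<\rho N.\end{cases} \tag{17}$$

We also define

$$R_{\rm con}(D)=N\,\mathcal I\Big(\frac12+\frac D{2\rho N}\Big)\le\frac{D^2}{\rho^2N}. \tag{18}$$

This is the function $R$ for $\rho=1$, evaluated at $D/\rho$.

Finally, put $g(\theta)=\min(\rho\theta,\theta)$. This is the least effect of a signed force component $\theta$ over all admissible effectiveness values.

**Lemma 3.** Let $0\le x<\rho N$.

1. If $b$ is uniform on $\{-1,1\}^N$ and $|\theta_i|\le1$, then $\Pr\{\sum_ig(b_i\theta_i)\ge x\}\le\exp(-R(x))$.
2. If $x>0$, there are integers $1\le s\le N$ and $0\le j\le s$ such that
$$\rho j-(s-j)\ge x,\qquad 2^{-s}\binom sj\ge\frac{\exp(-R(x))}{12N^2}.$$
For $\rho=1$, one can take $s=N$.
3. On $[0,\rho N-1]$, the function $R$ has Lipschitz constant at most $\max\{\lambda_\rho,\ln(2N)\}$.

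*Proof.* For $\lambda\ge0$, the logarithm of the moment generating function in part 1 is $\sum_i\Lambda(\lambda|\theta_i|)$. By convexity, it is at most $N\max(\Lambda(\lambda),0)$. Chernoff's inequality proves part 1.

For part 2, let $\lambda$ be the maximizer defining $R(x)$, with $a$ as in (16). Put $s^*=\min\{N,x/\mu_\rho\}$, where $x/0=\infty$. In both cases of (17),

$$s^*\Lambda'(\lambda)=x,\qquad R(x)=s^*\mathcal I(a).$$

Take $s=\lceil s^*\rceil$ and $j=\lceil as\rceil$. Then $(1+\rho)j-s\ge s\Lambda'(\lambda)\ge x$.

Subadditivity of $H$ gives $\mathcal I(j/s)-\mathcal I(a)\le H(j/s-a)$. Moreover, $H(y)\le y(1-\ln y)$, and this upper bound increases on $(0,1]$. Since $0\le j/s-a<1/s$,

$$s\,\mathcal I(j/s)\le R(x)+\ln2+1+\ln s .$$

Lemma 2 proves part 2.

For part 3, the maximizer is $\lambda_\rho$ in the first case of (17). In the second case, $x\le\rho N-1$ implies $1-a\ge1/(2N)$. Hence $\lambda\le\ln(a/(1-a))\le\ln(2N)$. On the stated interval, $R$ is therefore a maximum of affine functions whose slopes obey the claimed bound. ∎

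### B. Optimal Cooperative Tracking

***Coin-Tossing Controller:*** All agents receive the same samples of $z$ and run the loop of Section III-A with $L=2N$. Agent $i$ stores $\sigma_i\in\{-1,0,1\}$ and applies

$$u_i=\sigma_iw_k . \tag{19}$$

It draws $\sigma_i$ at the start and after every failed step. For draw number $l$, let $s\in\{1,\dots,N\}$ satisfy $s\equiv l\pmod N$. The agent chooses each of $+1$ and $-1$ with probability $s/(2N)$, and chooses $0$ otherwise. All draws are independent.

The agents share a clock and know $N$, $m$ and $\nu$. They need no labels, no further communication, and no knowledge of $D$ or $\rho$.

**Theorem 3.** Consider (15) with $3\le D\le\rho N-3$. Its index satisfies $\ln\kappa(D)=R(D)+O(\ln N)$, and

$$\ln\Gamma_{\rm tv}=mR(D)+O(\ln N), \tag{20}$$

$$\ln\Gamma_{\rm con}=mR_{\rm con}(D)+O(\ln N), \tag{21}$$

$$\ln\Gamma_{\rm id}=O(\ln N). \tag{22}$$

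The implied constants depend only on $m,n,\rho$. The lower bounds hold for randomized controllers in the sense of Theorem 2.

In each of the cases (20) and (21), with probability at least $1-\exp(-N)$, the coin-tossing controller achieves the upper bound simultaneously for all admissible signs, faults and noises. On that event, it also gives $\limsup_{t\to\infty}\|e(t)\|\le CN^{3m}\nu$ from every initial state.

*Proof.* By Lemma 3(3), changing $D$ by at most two changes $R(D)$ and $R_{\rm con}(D)$ by $O(\ln N)$. We use this throughout.

**Step (i): lower bounds.** Fix $u$ and $1\le x<\rho N$. If $\mathrm{dist}(0,F_b(u))>x$, separation gives a unit vector $\omega$ with

$$\sum_ig(b_i\omega^Tu_i)=\min_{f\in F_b(u)}\omega^Tf>x .$$

The left side is $N$-Lipschitz in $\omega$. It therefore exceeds $x-1$ at some point of a fixed $(1/N)$-net of the sphere. For uniform $b$, Lemma 2 and Lemma 3(1) give

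$$\Pr\{\mathrm{dist}(0,F_b(u))>x\}\le(2N+1)^n\exp(-R(x-1)). \tag{23}$$

Taking uniform $\pi$ and $v=0$ in (3), we obtain

$$\kappa(x)\ge(2N+1)^{-n}\exp(R(x-1)).$$

Theorem 2 with $\varepsilon=1$ proves the lower bound in (20).

For (21), restrict the plant to $\phi_i\equiv\rho$. Then $F_b(u)=\{\rho\sum_ib_iu_i\}$, and the same argument applies with $R_{\rm con}$ in place of $R$.

**Step (ii): time-varying effectiveness.** Call a pattern $\sigma$ *good* for $b$ if $\sum_ig(b_i\sigma_i)\ge D+1$. With a good pattern, (19) gives $w_k^Te^{(m)}\ge1$ throughout step $k$. By (6), $w_k^T\hat v_k\ge3/4$. No further step can fail.

Take $s,j$ from Lemma 3(2) with $x=D+1$. A pattern with $s$ nonzero entries is good if exactly $j$ of them agree with $b$.

Averaging over random signs on $s$ fixed agents shows that, for any $\pi$, some pattern is good for a set of modes of mass at least $\exp(-R(D+1))/(12N^2)$. For those modes, the input $u_i=\sigma_iw$ places every $v$ with $w^Tv\le0$ at distance greater than $D$ from $F_b(u)$. Thus $\kappa(D)\le12N^2\exp(R(D+1))$. With Step (i), this proves the formula for the index.

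Now generate the controller's entire list of draws in advance, and divide it into blocks of $N$. Each block has one draw in which each agent is active with probability $s/N$. That draw has exactly $s$ active agents with probability at least $1/(N+1)$, because $s$ is a most likely value of this binomial distribution. For each fixed $b$, a block therefore contains a good pattern with probability at least

$$p=\frac{\exp(-R(D+1))}{24N^3}.$$

The probability that some $b$ has no good pattern in the first $\lceil2N/p\rceil$ blocks is at most $2^N\exp(-2N)\le\exp(-N)$. Outside this event, every run has $K\le N\lceil2N/p\rceil$ failures. Theorem 1 gives the peak and ultimate bounds. Fixing one such list gives a deterministic controller and completes (20).

**Step (iii): constant effectiveness.** Round each $\phi_i$ down to a point $\tilde\phi_i$ of the grid $\rho+\{0,1/N,2/N,\dots\}$. There are at most $(2N)^N$ pairs $(b,\tilde\phi)$. Rounding changes $\sum_ib_i\phi_i\sigma_i$ by at most one. Hence a pattern never fails if

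$$\sum_i\tilde\phi_ib_i\sigma_i\ge D+2. \tag{24}$$

Apply the case $\rho=1$ of Lemma 3(2) at the level $(D+2)/\rho$. It gives $j$ with

$$\rho(2j-N)\ge D+2,\qquad 2^{-N}\binom Nj\ge\frac{\exp(-R_{\rm con}(D+2))}{12N^2}.$$

Consider a sign vector $(b_i\sigma_i)$ with exactly $j$ positive entries. The average of the left side of (24) over its cyclic shifts is

$$(2j-N)\frac1N\sum_i\tilde\phi_i\ge D+2 .$$

At least a fraction $1/N$ of such vectors therefore satisfy (24).

Each block has a draw with all agents active. That draw satisfies (24) with probability at least $p'=\exp(-R_{\rm con}(D+2))/(12N^3)$. By a union bound, $\lceil N(1+\ln(2N))/p'\rceil$ blocks serve all pairs $(b,\tilde\phi)$, except with probability at most $\exp(-N)$. Theorem 1 completes (21) and gives the ultimate bound.

**Step (iv): identical signs.** One of the patterns $\pm(1,\dots,1)$ is good. Trying them in turn gives $K\le1$, so Theorem 1 yields $\Gamma_{\rm id}\le CN^{3m}$. Step (ii) of the proof of Theorem 2 gives $\Gamma_{\rm id}\ge1$. ∎

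**Remark 3.** Let $\rho<1$ and $D=\sqrt N$. Constant faults then permit a polynomial ratio. Time-varying faults in the same interval force the ratio $\exp(m\lambda_\rho\sqrt N+O(\ln N))$. By (17), adding manipulators stops reducing the exponent once $N\ge D/\mu_\rho$.

Raising the force limit to $U\ge1$ replaces $D$ by $D/U$. Suppose $D=\delta N$ with fixed $0<\delta<\rho<1$. Since $R(x)\ge\lambda_\rho x$, a polynomial ratio requires $U$ of order at least $N/\ln N$. The force limit of a single manipulator must then match the whole disturbance up to a logarithmic factor. This holds for every controller driven by $z$, including those of Nussbaum type.

**Remark 4.** Consider the combined dynamics $M(x)\ddot x+f(x,\dot x)=\sum_ib_i\phi_iu_i+d$ near a fixed target $x_d$. Assume that $M$ and $f$ are continuous, $M(x_d)$ is invertible, and $f(x_d,0)=0$. Express error and noise in the coordinates $e=M(x_d)(x-x_d)$. For $5\le D\le\rho N-5$, Corollary 1 and the formula for $\kappa$ give (20), with $m=2$, for all sufficiently small $\nu$.

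Exact measurements do not remove the obstruction if the inputs cannot change arbitrarily fast.

**Theorem 4.** Consider (15) with $\nu=0$ and $3\le D\le\rho N-3$. Suppose that every input produced by a deterministic controller has total variation at most $\gamma t$ on $[0,t]$, in the norm $\sum_i\|u_i\|$. Let $w$ be a unit vector, and let $T>0$ satisfy

$$1+\gamma T\le\tfrac12(2N+1)^{-n}\exp(R(D-3)). \tag{25}$$

Then, for at least half of all sign vectors, there is a run from rest with $e(t)=wt^m/m!$ on $[0,T]$.

*Proof.* Let $u$ be the response to $z(t)=wt^m/m!$. Group the times in $[0,T]$ by the integer part of the accumulated variation of $u$. Choose one input value from each group. There are at most $1+\gamma T$ chosen values, and every $u(t)$ is within distance one of one of them.

Apply (23) with $x=D-2$. By (25), at least half of the sign vectors satisfy $\mathrm{dist}(0,F_b(u))\le D-2$ at every chosen value.

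The map $F_b$ is 1-Lipschitz in the stated norm. For these sign vectors, $0\in F_b(u(t))+(D-1)\mathbb B$ at all times $t\le T$. Hence $e^{(m)}=w$ satisfies (2). ∎

**Remark 5.** The variation bound holds for rate-limited inputs. It also holds for inputs sampled and held with period $h$, with $\gamma=2N/h$. Physically, the runs in Theorem 4 describe an object held at rest by load-dependent losses and dry friction while the leader moves away. The team learns nothing until it finds a pattern strong enough to move the object.

## V. Numerical Example

We evaluate the exponents for $\rho=1/2$. Here

$$\lambda_\rho=2\ln\frac{1+\sqrt5}2\approx0.9624,\qquad\mu_\rho\approx0.2135 .$$

For $D=200$, formulas (17) and (18) give the following values.

| $N$ | Time-varying effectiveness, $R$ | Constant effectiveness, $R_{\rm con}$ |
|---|---|---|
| 500 | 224.1 | 184.0 |
| 1,000 | 192.5 | 82.3 |
| 10,000 | 192.5 | 8.0 |
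| 100,000 | 192.5 | 0.8 |

Redundancy drives the exponent to zero for constant faults. For time-varying faults, the exponent stops decreasing at 937 manipulators. These values omit the $O(\ln N)$ terms in Theorem 3, which can dominate for small teams.

## VI. Conclusion

For input-constrained error dynamics of the form (2), the best worst-case transient is governed by the $m$th power of a static index, up to a disturbance margin and polynomial factors. For manipulators that share a load and measure only its error, the index has an explicit exponent. It separates identical from nonidentical signs, and constant from time-varying faults. Independent coin tossing attains that exponent.

The polynomial factors have not been optimized, and the signs are constant in time. The lower bound for randomized controllers lets the faults react to the applied inputs. It is not claimed for faults fixed independently of the controller's coins.

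## References

[1] Z. Feng and G. Hu, "Fault-tolerant formation tracking of heterogeneous multi-agent systems with time-varying actuator faults and its application to task-space cooperative tracking of manipulators," arXiv:2009.10700, 2020.

[2] R. D. Nussbaum, "Some remarks on a conjecture in parameter adaptive control," *Syst. Control Lett.*, 3(5): 243–246, 1983.

[3] W. Chen, X. Li, W. Ren, and C. Wen, "Adaptive consensus of multi-agent systems with unknown identical control directions based on a novel Nussbaum-type function," *IEEE Trans. Autom. Control*, 59(7): 1887–1892, 2014.

[4] C. Chen, C. Wen, Z. Liu, K. Xie, Y. Zhang, and C. L. P. Chen, "Adaptive consensus of nonlinear multi-agent systems with non-identical partially unknown control directions and bounded modelling errors," *IEEE Trans. Autom. Control*, 62(9): 4654–4659, 2017.

[5] Z. Chen, "Nussbaum functions in adaptive control with time-varying unknown control coefficients," *Automatica*, vol. 102, 2019.

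[6] C. K. Verginis, M. Mastellaro, and D. V. Dimarogonas, "Robust cooperative manipulation without force/torque measurements: Control design and experiments," arXiv:1710.11088, 2017.

[7] P. Culbertson, J.-J. Slotine, and M. Schwager, "Decentralized adaptive control for collaborative manipulation of rigid bodies," arXiv:2005.03153, 2020.

[8] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Syst. Control Lett.*, 6(2): 87–91, 1985.

[9] M. Fu and B. R. Barmish, "Adaptive stabilization of linear systems via switching control," *IEEE Trans. Autom. Control*, 31(12): 1097–1103, 1986.

[10] D. Ho, H. M. Le, J. C. Doyle, and Y. Yue, "Online robust control of nonlinear systems with large uncertainty," *AISTATS*, 2021; arXiv:2103.11055.

[11] A. Rantzer, "Minimax adaptive control for a finite set of linear systems," arXiv:2011.10814, 2020.

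[12] D. Ho, "Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty," arXiv:2608.13651, 2026.

[13] X. Chen and E. Hazan, "Black-box control for linear dynamical systems," *COLT*, 2021.

[14] T. Hegedüs, "Generalized teaching dimensions and the query complexity of learning," *COLT*, 1995.

[15] N. H. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, and C. Tamon, "Oracles and queries that are sufficient for exact learning," *J. Comput. Syst. Sci.*, 52(3): 421–433, 1996.

[16] V. I. Korobov, "A general approach to the solution of the bounded control synthesis problem in a controllability problem," *Mat. Sb.*, 109(151): 582–606, 1979.

[17] I. Dinur and K. Nissim, "Revealing information while preserving privacy," *PODS*, 2003.

[18] G. Cohen, I. Honkala, S. Litsyn, and A. Lobstein, *Covering Codes*. North-Holland, 1997.

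[19] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Section 11.1. Wiley, 2006.

[20] R. Vershynin, *High-Dimensional Probability*, Section 4.2. Cambridge University Press, 2018.
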